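# Convoluted Support Matrix Machine below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convoluted support matrix machine penalizes a smoothed hinge loss by a nuclear norm and a squared Frobenius norm, but the existing theory shows no gain from the second term. We ask whether that term is ever needed. We study Gaussian $p\times q$ inputs whose class means differ by a matrix of rank $r\asymp n^{1/2}$ with all singular values below the spectral threshold. The sample size $n$ ranges from a small power of $p$ to $o(pq)$. In this regime the signal cannot be estimated, yet classification remains possible. We find the exact limit of the minimax error, and the limiting performance of the machine simultaneously for all kernels, bandwidths and tuning parameters. With the nuclear norm alone, the machine does no better than a coin toss. For equal singular values, the elastic net retains more than half of the optimal signal-to-noise ratio, whereas the fraction retained by the Frobenius norm alone vanishes at the threshold. Hence there are models in which each penalty has error near $1/2$ under every tuning, while their sum has error near zero. We also prove a conjectured bias of the intercept and give a simple correction.

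*Key words and phrases:* Convolution-type smoothing, elastic net, high dimension and low sample size, minimax classification, random matrices.

## 1. Introduction

The support matrix machine (SMM) of Luo et al. (2015) adapts the support vector machine (SVM) to matrix inputs by adding a nuclear norm to the usual ridge penalty. Chen and Chen (in press) smoothed its hinge loss by convolution, following Fernandes et al. (2021) and Wang et al. (2022). They obtained the estimation rate $\{(p+q)r/n\}^{1/2}$ for a coefficient matrix of rank $r$, provided $(p+q)r/n\to0$.

Their work leaves two matters unexplained. The first is the role of the elastic net. Their theorem requires the Frobenius term to be dominated by the nuclear norm, and the rate is unchanged when that term is deleted. The two versions also perform almost identically in their experiments. The second is the behavior in small samples. In their electroencephalography data, $p+q=320$ and $n=122$, so $(p+q)r/n$ is not small for any rank. They hypothesized that the method is biased in such high-dimension, low-sample-size (HDLSS) settings.

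This paper asks whether the sum of the two penalties can succeed where each of them fails. We answer this for signals that are spread over many weak directions, and make three contributions. First, we determine the limiting minimax error among all classifiers and give an explicit rule that attains it. Second, we show that the performance of the fitted matrix depends on the kernel, the bandwidth and both tuning parameters only through one scalar. The resulting formula shows that the elastic net can have error near zero when both pure penalties have error near $1/2$. Third, we confirm the hypothesized bias for unequal class sizes.

Existing guarantees for low-rank classifiers proceed through consistent estimation of the coefficient matrix (Hu et al., 2020; Xu et al., 2024; Chen and Chen, in press), and so do not reach our regime. The HDLSS theory of the SVM and its bias concerns the Euclidean penalty (Hall et al., 2005; Nakayama et al., 2017; Nakayama, 2026). For that penalty, Muthukumar et al. (2021) showed that the choice of loss can become immaterial in high dimensions. Classification with many weak features was studied for sparse vectors by Donoho and Jin (2008) and Ingster et al. (2009).

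The threshold in our title is that of Baik et al. (2005) and Benaych-Georges and Nadakuditi (2012). Below it, the leading sample singular vectors are asymptotically orthogonal to the signal, and optimal denoising at fixed rank returns zero (Gavish and Donoho, 2017). Pourkamali et al. (2024) studied estimation at sublinear rank, and Sohn and Wein (2025) bounded the performance of low-degree polynomials. The bulk of the spectrum is known to be useful for testing (Onatski et al., 2013, 2014) and for denoising at rank proportional to the dimension (Bun et al., 2016; Troiani et al., 2022). Classification depends on the exact size of a correlation that is negligible for estimation. To our knowledge, neither the minimax error nor the error of a nuclear-norm-penalized classifier was previously known in this regime. Our lower bound uses the information-percolation argument of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

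Section 2 describes the classifier and the model. Section 3 states the main results, and Section 4 treats the intercept. Section 5 evaluates the limits in an example, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values, collected in the vector $\sigma(A)$. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. The Euclidean norm of a vector is $|v|$. A standard Gaussian matrix has independent $N(0,1)$ entries, and $\Phi$ is the standard normal distribution function. The positive constants $c$ and $C$ do not depend on $n$.

## 2. Convoluted Support Matrix Machine with a Weak Signal

### 2.1 The classifier and its effective threshold

The data are $(Y_i,X_i)\in\{-1,1\}\times\mathbb R^{p\times q}$, $i\le n$, with $p\le q$. Let $K$ be a symmetric density with a finite first moment. For $h\ge0$, put $\mathcal L_h(t)=\int(1-t-hu)_+K(u)\,du$, so that $h=0$ gives the hinge loss. The convoluted SMM is
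$$
(\hat a,\hat A)\in\arg\min_{a,A}\ \frac1n\sum_{i=1}^n\mathcal L_h\{Y_i(\langle X_i,A\rangle+a)\}+\lambda_0\|A\|_F^2+\lambda\|A\|_*,\tag{2.1}
$$
where $\lambda_0,\lambda\ge0$ are not both zero. The case $\lambda_0=0$ is the low-rank machine, and $\lambda=0$ is the vector SVM with a smoothed loss.

Let $m_i=Y_i(\langle X_i,\hat A\rangle+\hat a)$. The optimality conditions provide weights $w_i\in-\partial\mathcal L_h(m_i)\subset[0,1]$ with
$$
\sum_iw_iY_i=0,\qquad \frac1n\sum_iw_iY_iX_i\in2\lambda_0\hat A+\lambda\,\partial\|\hat A\|_*.\tag{2.2}
$$
By a *fit* we mean any choice of $(K,h,\lambda_0,\lambda)$, together with a solution having $\hat A\ne0$ and weights satisfying (2.2). Every fit has $w\neq0$. Its *effective threshold* is
$$
\hat\tau=\frac{n\lambda}{\kappa|w|},\qquad\text{where }\kappa=(pq)^{1/4}.
$$

### 2.2 Gaussian model and classification error

We use the model from the simulations of Chen and Chen (in press). Conditionally on the labels,
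$$
X_i=M_0+Y_i(M+Z_i),\tag{2.3}
$$
where the $Z_i$ are independent standard Gaussian matrices, and $M_0$ and $M$ are unknown. Let $n_\pm$ and $\bar X_\pm$ be the class sizes and class means. Put $N=4n_+n_-/n$ and
$$
G=N^{1/2}(\bar X_+-\bar X_-)/2 .
$$
Then $G$ equals $S=N^{1/2}M$ plus a standard Gaussian matrix.

The *error* of a classifier is the average of its two class-wise misclassification probabilities on a new observation. For the rule $\mathrm{sign}(\langle X,A\rangle+a)$, the probabilities for the classes $\pm1$ are
$$
\Phi\{-d(A)\mp b\},\qquad d(A)=\frac{\langle M,A\rangle}{\|A\|_F},\quad b=\frac{a+\langle M_0,A\rangle}{\|A\|_F}.\tag{2.4}
$$
We call $d(A)^2$ the signal-to-noise ratio of $A$. For every intercept, the error is at least $\Phi\{-|d(A)|\}$. When $A=0$, we set $d(A)=0$, and the error is $1/2$.

The *pooled intercept* is $\tilde a=-\langle\bar X,A\rangle$, where $\bar X$ is the mean of all inputs. Suppose that $A$ is a function of the centered inputs $X_i-\bar X$. This holds for $\hat A$ under any nonrandom tuning with $\lambda_0>0$. Then $A$ is independent of $\bar X$, and the pooled intercept gives
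$$
b=-\bar Yd(A)+O_p(n^{-1/2}).\tag{2.5}
$$
For asymptotically balanced classes and $d(A)=O_p(1)$, its error is therefore $\Phi\{-d(A)\}+o_p(1)$.

## 3. Statistical Theory

We let $n,p,q\to\infty$ under two assumptions.

**(A1)** The ratio $p/q$ has a positive limit, $n_+/n\to\pi_+\in(0,1)$, and $p^\epsilon\le n=o(pq)$ for some $\epsilon>0$.

**(A2)** The rank $r$ of $M$ satisfies $r/N^{1/2}\to\rho\in(0,\infty)$. The strengths $s_k=N\sigma_k^2(M)/(pq)^{1/2}$, $k\le r$, are bounded by a constant smaller than one. Their empirical distribution converges to a law $\nu$ that is not concentrated at zero.

The spectral threshold is $s_k=1$. Under (A1) and (A2), we have $r=o(p)$ and $(p+q)r/n\to\infty$. Moreover, $\|M\|_F^2\asymp(pq/n)^{1/2}\to\infty$, so the error would tend to zero if the means were known.

Let $\gamma=\lim(p+q)/\{2(pq)^{1/2}\}$, and let $\tau_+=(2\gamma+2)^{1/2}$ be the limit of $\|Z_1\|/\kappa$. For functions on $[-1,1]$, define
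$$
\langle f_1,f_2\rangle_{\rm sc}=\frac2\pi\int_{-1}^1f_1(x)f_2(x)(1-x^2)^{1/2}dx,
$$
with norm $\|\cdot\|_{\rm sc}$. Put
$$
g_s(x)=\frac{s}{1-2sx+s^2},\qquad g=\int g_s\,\nu(ds).
$$
The Taylor coefficients of $g_s$ in $s$ are the Chebyshev polynomials of the second kind, which are orthonormal for this inner product. Hence, for $s,t\in[0,1)$,
$$
\langle g_s,g_t\rangle_{\rm sc}=\frac{st}{1-st},\qquad\langle1,g_s\rangle_{\rm sc}=s.\tag{3.1}
$$
For a function $f$ on $[-\gamma,\infty)$, define the spectral transform
$$
F_f(G)=f\{GG^\top/(2\kappa^2)-\gamma I\}\,G .
$$
We write $\bar f(x)=f\{\min(x,1)\}$.

Our first result gives the best error that any method can achieve. Fix strengths $s_1\ge\dots\ge s_r$ as in (A2). Let $\mathcal M_n$ consist of the pairs $(M_0,M)$ for which $M$ has rank $r$ and its ordered strengths lie within $(r/p)^{1/4}$ of these values.

**Theorem 1.** *Suppose (A1) and (A2) hold with $\pi_+=1/2$. Then, with the infimum taken over all classifiers,*
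$$
\inf\ \sup_{\mathcal M_n}E(\mathrm{error})\to\Phi(-\delta_*),\qquad
\delta_*^2=\rho^2\|g\|_{\rm sc}^2=\rho^2\iint\frac{st}{1-st}\,\nu(ds)\,\nu(dt).
$$
*The linear rule with $A=F_{\bar g}(G)$ and the pooled intercept attains this limit.*

The optimal matrix keeps every singular direction of $G$, although the signal has low rank. Its angle with $M$ tends to a right angle, since $d(A)$ is bounded while $\|M\|_F\to\infty$. The kernel $st/(1-st)$ is proportional to $s\,\partial/\partial s$ of the covariance $-\frac12\log(1-st)$ that arises in the testing problem of Onatski et al. (2013, 2014).

We now turn to (2.1). Let $f_0=1$ and $f_\tau(x)=\{1-\tau(2\gamma+2x)^{-1/2}\}_+$ for $\tau>0$. The map $\mathcal T_\tau=F_{f_\tau}$ soft-thresholds singular values at $\kappa\tau$. Define
$$
\delta(\tau)=\rho\,\frac{\langle f_\tau,g\rangle_{\rm sc}}{\|f_\tau\|_{\rm sc}}\quad(0\le\tau<\tau_+),\qquad\delta(\tau)=0\quad(\tau\ge\tau_+).
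$$
This function is continuous. At $\tau_+$, continuity follows from the Cauchy–Schwarz inequality, because the support of $f_\tau$ in $[-1,1]$ shrinks to a point.

**Theorem 2.** *Suppose (A1) and (A2) hold. Then, with the supremum taken over all fits,*
$$
\sup|d(\hat A)-\delta(\hat\tau)|\to0\quad\text{in probability}.
$$

Because the convergence is uniform, it covers every data-driven choice of the kernel, bandwidth and penalties. The proof uses only that the loss is convex and nonincreasing, so it also applies to penalized logistic regression. The next result evaluates the limit for three kinds of tuning.

**Corollary 1.** *Suppose (A1) and (A2) hold.*

*(i) Uniformly over fits with $\lambda=0$, $d(\hat A)\to\delta(0)=\rho\int s\,\nu(ds)$ in probability.*

*(ii) Let $\eta_n\to0$. Uniformly over fits with $\lambda_0\mathcal L_h(0)\le\eta_np\lambda^2$, $d(\hat A)\to0$ in probability. In particular, the error of the low-rank machine tends to $1/2$ for every kernel, bandwidth, penalty and intercept.*

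*(iii) Let $\pi_+=1/2$, let $K$ be fixed, and let $h\to0$. If $\lambda=\tau\kappa/n^{1/2}$ with $0\le\tau<\tau_+$, and $n\lambda_0/(pq)\to\infty$, then $d(\hat A)\to\delta(\tau)$ in probability. With the pooled intercept, the error tends to $\Phi\{-\delta(\tau)\}$.*

Part (iii) includes the bandwidth $h\asymp n^{-1/5}$ of Chen and Chen (in press). For $\lambda$ as in (iii) with $\tau>0$, parts (ii) and (iii) locate a transition at $\lambda_0\asymp pq/n$. A smaller Frobenius penalty gives a coin toss, and a larger one gives the error $\Phi\{-\delta(\tau)\}$.

The elastic net never attains $\delta_*$ exactly, because $g$ is positive and strictly convex while $f_\tau$ is concave where it is positive. For equal strengths, however, its loss is uniformly bounded.

**Theorem 3.** *Let $\nu$ be a point mass at $s\in(0,1)$. For every $\gamma\ge1$,*
$$
\delta_*^2=\frac{\rho^2s^2}{1-s^2},\qquad\delta(0)^2=(1-s^2)\,\delta_*^2,\qquad\max_\tau\delta(\tau)^2>\frac{\delta_*^2}{2}.
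$$
*For $s\ge0.7$, the constant $1/2$ can be replaced by $0.55$.*

This answers the question posed in the Introduction.

**Corollary 2.** *For every $\eta>0$, there are $\rho$ and $\nu$ such that, under (A1) and (A2) with $\pi_+=1/2$, the following hold with probability tending to one.*

*(i) Every solution of (2.1) with $\lambda_0=0$ or $\lambda=0$ has error above $1/2-\eta$, whatever the kernel, bandwidth, remaining penalty and intercept.*

*(ii) The elastic-net machine tuned as in Corollary 1(iii), with a suitable $\tau$ and the pooled intercept, has error below $\eta$.*

The mechanism can be read from $g_s$. For $s$ near one, the information lies in a band of width about $(1-s)^2$ at the upper edge of the spectrum. The Frobenius penalty dilutes this band with the rest of the spectrum. The nuclear norm keeps only a vanishing part of it. Their sum can select the band itself.

## 4. Bias of the Intercept

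The next theorem confirms the hypothesis of Chen and Chen (in press). It covers all fits whose threshold stays away from the edge, which by Theorem 2 are the informative ones.

**Theorem 4.** *Suppose (A1) and (A2) hold with $\pi_+>1/2$, and fix $\tau_1<\tau_+$. There is $c>0$ such that, with probability tending to one, every fit with $\hat\tau\le\tau_1$ satisfies*
$$
\frac{\hat a+\langle M_0,\hat A\rangle}{\|\hat A\|_F}\ge c\Big(\frac{pq}{n}\Big)^{1/2}.
$$
*Hence its misclassification probability in the smaller class tends to one.*

No kernel or bandwidth removes this divergence, but the pooled intercept does. For nonrandom tuning with $\lambda_0>0$, (2.5) gives the class-wise probabilities $\Phi\{-2(1-\pi_+)\delta(\hat\tau)\}$ and $\Phi\{-2\pi_+\delta(\hat\tau)\}$, up to $o_p(1)$.

The correction is unnecessary if $n_+=n_-$, the kernel is Gaussian, $h>0$, and $\lambda_0$ grows fast enough. Section E shows that $|\hat a-\tilde a|=o_p(\|\hat A\|_F)$ in that case. Corollary 2 then holds for the machine exactly as defined in (2.1).

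## 5. Numerical Illustration

Table 1 evaluates the limits above for $\rho=1/2$ and equal strengths $s$. The entries come from the formulas and are not simulation results. The elastic-net entries are upper bounds, obtained from $\tau=0$ in the first row and from Theorem 3 in the others.

**Table 1:** Limiting errors, in percentages, with the pooled intercept.

| $s$ | Nuclear norm only | Frobenius norm only | Elastic net | Minimax |
|---|---|---|---|---|
| 0.50 | 50 | 40.1 | $\le40.2$ | 38.6 |
| 0.90 | 50 | 32.6 | $\le22.3$ | 15.1 |
| 0.99 | 50 | 31.0 | $\le0.5$ | 0.02 |

## 6. Conclusion

Below the spectral threshold, both terms of the elastic net can be indispensable. The kernel and the bandwidth affect the fitted direction only through the effective threshold, and the fitted intercept needs correction when the classes are unbalanced. Our proofs use independent Gaussian noise, and the efficiency bound in Theorem 3 concerns equal strengths. Correlated noise and fixed sample sizes remain to be studied.

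## Supplementary Material

Throughout, $Z$ is a standard Gaussian $p\times q$ matrix. We use $\kappa^2\asymp p$, $n\asymp r^2$, $r\to\infty$, $r=o(p)$ and $\|S\|_F^2\le r\kappa^2$. The Marchenko–Pastur law, weighted by the eigenvalue, is a semicircle law. With $x_j=\sigma_j^2(Z)/(2\kappa^2)-\gamma$ and $f$ continuous, this gives
$$
\kappa^{-4}\sum_j\sigma_j^2(Z)f(x_j)\to\langle f,1\rangle_{\rm sc}\quad\text{in probability}.\tag{S.1}
$$

### A. Auxiliary lemmas

The first lemma extends the resolvent calculation of Benaych-Georges and Nadakuditi (2012) to rank $o(p)$.

**Lemma 1.** *Let $U\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{q\times r}$ be independent of $Z$, with unit columns $U_k,V_k$ and $\|U^\top U-I\|+\|V^\top V-I\|=o_p(1)$. Let $0\le t_k\le\bar s$ for a constant $\bar s<1$. Put $S_k=\kappa t_k^{1/2}U_kV_k^\top$ and $T=Z+\sum_kS_k$. For bounded continuous $f$, in probability,*
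$$
\kappa^{-2}\|F_f(T)\|_F\to\|f\|_{\rm sc},\qquad
\max_k\big|\kappa^{-2}\langle S_k,F_f(T)\rangle-\langle f,g_{t_k}\rangle_{\rm sc}\big|\to0.
$$
*Both limits are uniform over sets of functions that are compact in the supremum norm.*

*Proof.* With probability tending to one, $\|T\|/\kappa\le\tau_++2$. Thus only the values of $f$ on a fixed compact interval $J\supset[-1,1]$ matter. All quantities in the lemma are then Lipschitz in $f$ for the supremum norm on $J$, with constants independent of $n$ and $k$. This gives the uniformity. The first limit follows from (S.1), because a perturbation of rank $o(p)$ does not change the limiting spectral distribution.

For any small $u_0>0$, the functions $g_u$ with $0<u<u_0$ span a dense subspace of $C(J)$. Indeed, a measure that annihilates them annihilates their Taylor coefficients in $u$, and hence all polynomials. So it suffices to prove the second limit for $f=g_u$ with $u$ small.

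Put $z=(2\gamma+u+1/u)^{1/2}$ and
$$
R(T)=\begin{pmatrix}zI&-T/\kappa\\-T^\top/\kappa&zI\end{pmatrix}^{-1}.
$$
Its upper right block is $\kappa^{-1}F_{g_u}(T)$. Let $\phi_1,\phi_2$ be the limits of the normalized traces of the two diagonal blocks of $R(Z)$. By (S.1) and (3.1),
$$
z\phi_1=1+u\lim(q/p)^{1/2},\qquad z\phi_2=1+u\lim(p/q)^{1/2},
$$
so $\phi_1\phi_2=u$.

Let $Q=\mathrm{diag}(U,V)$. The law of $Z$ is invariant under independent left and right rotations. Given the singular values, each fixed bilinear form in a block of $R(Z)$ is therefore within $\eta$ of its mean, except with probability $Ce^{-c\eta^2p}$. A net of size $e^{Cr}$ gives
$$
\|Q^\top R(Z)Q-\mathrm{diag}(\phi_1I,\phi_2I)\|=o_p(1).
$$
With $\Theta=\mathrm{diag}(t_k^{1/2})$, the Woodbury identity gives
$$
Q^\top R(T)Q=\left[\{Q^\top R(Z)Q\}^{-1}-\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix}\right]^{-1}.
$$
The upper right block is $u\Theta(I-u\Theta^2)^{-1}+o_p(1)$ in spectral norm. Thus $\kappa^{-2}\langle S_k,F_{g_u}(T)\rangle=ut_k/(1-ut_k)+o_p(1)$ uniformly in $k$. Now apply (3.1). ∎

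For $v\in\mathbb R^n$, write $Z(v)=\sum_iv_iZ_i$.

**Lemma 2.** *Let $\Omega:\mathbb R^{p\times q}\to\mathbb R$ be $L$-Lipschitz for the Frobenius norm, and let $e$ be a unit vector. For $0<\eta\le2$,*
$$
E\sup_{|v|=1,\ |v-e|\le\eta}\big|\Omega\{Z(v)\}-\Omega\{Z(e)\}\big|\le CL\eta n^{1/2}.
$$

*Proof.* We use the Maurey–Pisier argument (Pisier, 1986), and may assume that $\Omega$ is smooth. Join unit vectors $v,v'$ by a unit-speed arc $v_t$ of length $\vartheta\le\pi|v-v'|/2$. For each $t$, the matrices $Z(v_t)$ and $Z(\dot v_t)$ are independent and standard Gaussian. The increment of $\Omega$ equals $\int_0^\vartheta\langle\nabla\Omega\{Z(v_t)\},Z(\dot v_t)\rangle\,dt$. By Jensen's inequality, its moment generating function at $u$ is at most $\exp(u^2L^2\vartheta^2/2)$. Dudley's entropy bound (Vershynin, 2018, Section 8.1) completes the proof. ∎

**Lemma 3.** *Let $B$ be nonrandom, of rank at most $r$, with $\|B\|\le\theta\kappa$ for a constant $\theta<1$. Then*
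$$
\|Z+B\|\le p^{1/2}+q^{1/2}+O_p(1+rp^{-1/2}).
$$

*Proof.* Let $\xi\in\mathbb R^p$ and $\zeta\in\mathbb R^q$ be independent standard Gaussian vectors. For unit vectors, $\|xy^\top-x'y'^\top\|_F^2\le|x-x'|^2+|y-y'|^2$. The Sudakov–Fernique inequality for processes with equal means (Adler and Taylor, 2007, Theorem 2.2.3) therefore gives
$$
E\|Z+B\|\le E\max_{|x|=|y|=1}(\xi^\top x+\zeta^\top y+x^\top By).
$$
Let $P_1,P_2$ project onto the column and row spaces of $B$, and put $a_1=|P_1x|$ and $a_2=|P_2y|$. Then $\xi^\top x\le|\xi|(1-a_1^2/2)+|P_1\xi|a_1$, and similarly for $\zeta^\top y$. Also,
$$
x^\top By\le\theta\kappa a_1a_2\le\theta(p^{1/2}a_1^2+q^{1/2}a_2^2)/2 .
$$
Fix $\theta'\in(\theta,1)$. When $|\xi|\ge\theta'p^{1/2}$ and $|\zeta|\ge\theta'q^{1/2}$, the maximum is at most
$$
|\xi|+|\zeta|+\frac{p^{-1/2}|P_1\xi|^2+q^{-1/2}|P_2\zeta|^2}{2(\theta'-\theta)}.
$$
The complementary event has exponentially small probability, and on it the maximum is at most $|\xi|+|\zeta|+\kappa$. Hence $E\|Z+B\|\le p^{1/2}+q^{1/2}+Crp^{-1/2}$. Gaussian concentration finishes the proof. ∎

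Let $\bar\sigma_j$ be the classical location of $\sigma_j(Z)$, that is, the upper $j/p$ quantile of the Marchenko–Pastur singular value law for dimensions $p,q$. Put $\bar\sigma_j=p^{1/2}+q^{1/2}$ for $j\le0$. The square-root behavior of the density at the upper edge gives
$$
\bar\sigma_{j-1}-\bar\sigma_j\le Cp^{-1/6}j^{-1/3}\qquad(1\le j\le p/2).\tag{S.2}
$$
We also use eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10). It implies that for every $\epsilon'>0$, with probability tending to one, $|\sigma_j(Z)-\bar\sigma_j|\le p^{\epsilon'-1/6}j^{-1/3}$ for all $j\le p/2$. Since $n\ge p^\epsilon$, we obtain
$$
\sum_{j\le p/2}\{\sigma_j(Z)-\bar\sigma_j\}^2=o_p(r^2).\tag{S.3}
$$

**Lemma 4.** *Let $B$ be as in Lemma 3, and fix $\alpha\in(0,1/4)$. The function*
$$
\Omega_B(Z)=\Big[\sum_{j\le\alpha p}\{\sigma_j(Z+B)-\sigma_{j+r}(Z)\}^2\Big]^{1/2}
$$
*is $2$-Lipschitz, and $\Omega_B(Z)\le\{C\alpha^{1/6}+o_p(1)\}r$ with $C$ independent of $\alpha$.*

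*Proof.* The map $Z\mapsto\sigma(Z)$ is $1$-Lipschitz, which gives the first claim. By Weyl's inequalities, every difference in the sum is nonnegative, and $\sigma_j(Z+B)\le\sigma_{j-r}(Z)$ for $j>r$. For $j\le r$ we use Lemma 3. Together with (S.3), this gives
$$
\Omega_B(Z)\le\Big\{\sum_{j\le\alpha p}(\bar\sigma_{j-r}-\bar\sigma_{j+r})^2\Big\}^{1/2}+O_p\{r^{1/2}(1+rp^{-1/2})\}+o_p(r).
$$
The middle term is $o_p(r)$. Each difference in the first term is a sum of $2r$ consecutive gaps, and each gap appears at most $2r$ times. By the Cauchy–Schwarz inequality and (S.2), the sum is at most $Cr^2p^{-1/3}(\alpha p+r)^{1/3}$. ∎

### B. Proof of Theorem 1

*Upper bound.* Take any sequence of parameters in $\mathcal M_n$, and apply Lemma 1 to the singular value decomposition of $S$. For bounded continuous $f$ with $\|f\|_{\rm sc}>0$,
$$
d\{F_f(G)\}=\frac{\langle S,F_f(G)\rangle}{N^{1/2}\|F_f(G)\|_F}\to\rho\,\frac{\langle f,g\rangle_{\rm sc}}{\|f\|_{\rm sc}}.
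$$
The choice $f=\bar g$ gives $\delta_*$, and (2.5) gives the limiting error.

*Lower bound.* Set $M_0=0$ and use the prior
$$
M=\sum_{k\le r}M_k,\qquad M_k=(s_k/N)^{1/2}\kappa^{-1}\xi_k\zeta_k^\top,
$$
where the entries of all $\xi_k\in\mathbb R^p$ and $\zeta_k\in\mathbb R^q$ are independent uniform signs. The matrices with columns $\xi_k/p^{1/2}$ and $\zeta_k/q^{1/2}$ have all singular values equal to $1+O_p\{(r/p)^{1/2}\}$, and their norms have bounded moments (Vershynin, 2018, Theorem 4.6.1). Hence the prior gives $\mathcal M_n$ probability tending to one, and it suffices to bound the Bayes error.

The statistic $T=n^{-1/2}\sum_iY_iX_i=n^{1/2}M+Z$ is sufficient. Write $\hat M_k=E(M_k\mid T)$ and $\hat M=\sum_k\hat M_k$.

*Step 1: one component.* We claim that, uniformly in $k$,
$$
nE\|\hat M_k\|_F^2\le\frac{s_k^2}{1-s_k^2}+o(1)=\|g_{s_k}\|_{\rm sc}^2+o(1).\tag{S.4}
$$
Revealing the other components can only increase the left side, by Jensen's inequality. Dropping the index $k$ from the sign vectors, we then observe
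$$
W_{ij}=\beta_0^{1/2}\xi_i\zeta_j+Z_{ij},\qquad\beta_0=ns_k/(N\kappa^2),
$$
on the edges of a complete bipartite graph. Put $\beta=\beta_0(1+\beta_0)$. For completeness, we include the percolation argument of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

Let $\omega$ be a sign with $P(\omega=1)=u\in(0,1)$, and let $W\mid\omega\sim N(\beta_0^{1/2}\omega,1)$, with densities $\varphi_\pm$. Then
$$
\frac{\mathrm{var}\{E(\omega\mid W)\}}{\mathrm{var}(\omega)}
=u(1-u)\int\frac{(\varphi_+-\varphi_-)^2}{u\varphi_++(1-u)\varphi_-}
\le\frac12\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}
=E\tanh^2(\beta_0^{1/2}W)\le\beta .
$$
For the first inequality, average the integrand with its reflection, and use
$$
\{u\varphi_++(1-u)\varphi_-\}\{u\varphi_-+(1-u)\varphi_+\}\ge u(1-u)(\varphi_++\varphi_-)^2 .
$$

Fix $(i,j)$ and consider any edge, with sign $\omega$. Given the observations on the other edges, the conditional mean of $\xi_i\zeta_j$ given $\omega$ is affine in $\omega$. Replace the observation on this edge by one that reveals $\omega$ with probability $\beta$ and otherwise reveals nothing. The new observation has variance ratio exactly $\beta$, so the replacement does not decrease $E\{E(\xi_i\zeta_j\mid\text{observations})^2\}$.

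After all edges are replaced, the conditional mean is zero unless revealed edges connect row $i$ to column $j$. There are at most $(pq)^l$ connecting paths of length $2l+1$. Therefore
$$
E\{E(\xi_i\zeta_j\mid W)^2\}\le\sum_{l\ge0}(pq)^l\beta^{2l+1}=\frac{\beta}{1-pq\beta^2}.
$$
Multiplying by $pq\beta_0$ and using $n/N\to1$ proves (S.4).

*Step 2: the posterior mean.* Let $H_k=\kappa^{-2}F_{\bar g_{s_k}}(T)$. Lemma 1 applies with $t_k=ns_k/N$. Since $\|T\|/\kappa$ has bounded moments, its limits also hold in $L^2$. Thus, uniformly in $k$,
$$
E\|H_k\|_F^2=\|g_{s_k}\|_{\rm sc}^2+o(1),\qquad
E\langle n^{1/2}\hat M_k,H_k\rangle=E\langle n^{1/2}M_k,H_k\rangle=\|g_{s_k}\|_{\rm sc}^2+o(1).
$$
Expanding the square and using (S.4) gives $\max_kE\|n^{1/2}\hat M_k-H_k\|_F^2\to0$. As $r=O(n^{1/2})$, the triangle inequality yields
$$
E\Big\|\hat M-n^{-1/2}\sum_kH_k\Big\|_F^2\to0 .
$$
The functions $r^{-1}\sum_k\bar g_{s_k}$ converge uniformly to $\bar g$. Lemma 1 now shows that $\|\hat M\|_F\to\delta_*$ in $L^2$.

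*Step 3: nonlinear rules.* Let $(Y,X)$ be a new observation with a uniform label. Let $\hat M'$ be the posterior mean given $T$ and $YX$. Steps 1 and 2 apply equally with $n+1$ observations, so
$$
E\|\hat M'-\hat M\|_F^2=E\|\hat M'\|_F^2-E\|\hat M\|_F^2\to0 .
$$
Given $T$, consider the density of $YX$ relative to $N(\hat M,I)$. Differentiating the Gaussian mixture shows that its logarithmic gradient is $\hat M'-\hat M$. By the Gaussian logarithmic Sobolev inequality, the expected Kullback–Leibler divergence from $N(\hat M,I)$ is at most $E\|\hat M'-\hat M\|_F^2/2$.

By Pinsker's inequality, the laws of $X$ given $T$ and $Y=\pm1$ are therefore within $o_p(1)$ of $N(\pm\hat M,I)$ in total variation. The Bayes error is $E\,\Phi(-\|\hat M\|_F)+o(1)$, which tends to $\Phi(-\delta_*)$. ∎

### C. Proofs of Theorem 2 and Corollary 1

Let $y=(Y_1,\dots,Y_n)^\top$. Let $e$ have entries $N^{1/2}/(2n_\pm)$ in the classes $\pm1$. Then $|e|=1$ and $e\perp y$, and these two vectors span the vectors that are constant within classes. For $v\perp y$,
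$$
G(v):=\sum_iv_iY_iX_i=(v^\top e)S+Z(v),\qquad G(e)=G .
$$
The Marchenko–Pastur law gives $|\sigma(Z)-\bar\sigma|=o_p(p)$, where $\bar\sigma=(\bar\sigma_1,\dots,\bar\sigma_p)$. Apply Lemma 2 to this distance, and use $n^{1/2}+\|S\|_F=o(p)$. We obtain
$$
\sup_{v\perp y,\ |v|=1}|\sigma\{G(v)\}-\bar\sigma|=o_p(p).\tag{S.5}
$$

For a fit, put $v=w/|w|$ and $a_j=\sigma_j(\hat A)$. By (2.2) and the form of the subdifferential of the nuclear norm, $\hat A$ and $G(v)$ have a common ordered singular value decomposition. More precisely,
$$
\langle G(v),\hat A\rangle=\sum_ja_j\sigma_j\{G(v)\},\qquad
\mathcal T_{\hat\tau}\{G(v)\}=\frac{2n\lambda_0}{|w|}\hat A,\tag{S.6}
$$
and $a_j>0$ implies $\sigma_j\{G(v)\}\ge\kappa\hat\tau$. All $o_p$ terms below are uniform over fits.

*Step 1: the weights are nearly constant within classes.* Convexity of the loss gives $(w_i-w_j)(m_i-m_j)\le0$. By Chebyshev's sum inequality, averaging $v$ within each class cannot decrease $v^\top m$. The averaged vector is $(v^\top e)e$, and $v^\top e\ge0$. The intercept cancels because $v,e\perp y$. With von Neumann's trace inequality, we get
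$$
\sum_ja_j\sigma_j\{G(v)\}=v^\top m\le(v^\top e)\langle G,\hat A\rangle\le(v^\top e)\sum_ja_j\sigma_j(G).
$$
Since the $a_j$ are nonincreasing, summation by parts gives
$$
v^\top e\ge\min_k\frac{\sum_{j\le k}\sigma_j\{G(v)\}}{\sum_{j\le k}\sigma_j(G)}.
$$
Fix a small $\alpha>0$. For $k\ge\alpha p$, the ratio is $1+o_p(1)$ by (S.5). For $k<\alpha p$, the average of the first $k$ singular values is at least that of the first $\lceil\alpha p\rceil$. The numerator is thus at least $k\{\bar\sigma_{\lceil\alpha p\rceil}-o_p(p^{1/2})\}$. By Lemma 3, the denominator is at most $k\{\bar\sigma_0+o_p(p^{1/2})\}$. Letting $\alpha\to0$ proves
$$
|v-e|=o_p(1).\tag{S.7}
$$

*Step 2: thresholds away from the edge.* Fix $\tau_1<\tau_+$. The map $\mathcal T_\tau$ is a proximal map, and hence is $1$-Lipschitz. For fixed $\tau$, Lemma 2 gives
$$
\sup_{|v|=1}\big|\langle S,\mathcal T_\tau\{S+Z(v)\}-\mathcal T_\tau(G)\rangle\big|=O_p(\|S\|_Fn^{1/2})=o_p(rp).
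$$
Replacing $S+Z(v)$ by $G(v)$ changes the inner product by at most $(1-v^\top e)\|S\|_F^2$, which is $o_p(rp)$ by (S.7). Changing $\tau$ by $\eta$ changes it by at most $\eta\kappa\|S\|_*\le\eta r\kappa^2$. A finite grid in $\tau$, Lemma 1 and (S.5) now give, for $\hat\tau\le\tau_1$,
$$
\langle S,\mathcal T_{\hat\tau}\{G(v)\}\rangle=r\kappa^2\{\langle f_{\hat\tau},g\rangle_{\rm sc}+o_p(1)\},\qquad
\|\mathcal T_{\hat\tau}\{G(v)\}\|_F=\kappa^2\{\|f_{\hat\tau}\|_{\rm sc}+o_p(1)\}.
$$
Since $\|f_{\hat\tau}\|_{\rm sc}\ge\|f_{\tau_1}\|_{\rm sc}>0$, (S.6) forces $\lambda_0>0$ and yields $d(\hat A)=\delta(\hat\tau)+o_p(1)$.

*Step 3: thresholds near or above the edge.* Fix $\alpha\in(0,1/4)$. Choose $\tau_1<\tau_+$ larger than the limit of $\bar\sigma_{\lfloor\alpha p/2\rfloor}/\kappa$, and such that $\delta(\tau)\le\alpha$ for $\tau\ge\tau_1$. By (S.5), with probability tending to one, every fit with $\hat\tau>\tau_1$ has rank at most $\alpha p$.

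Choose $c_1>0$ so that $\pm(1+c_1)S$ satisfy the condition of Lemma 3. Let $B$ be whichever of these two matrices has $\langle B,\hat A\rangle\ge0$. Von Neumann's inequality, (S.6) and the bound $\sigma_j\{G(v)\}\ge\sigma_{j+r}\{Z(v)\}$ give
$$
\begin{aligned}
c_1|\langle S,\hat A\rangle|&\le\langle Z(v)+B,\hat A\rangle-\langle G(v),\hat A\rangle\\
&\le\sum_{j\le\alpha p}a_j\big[\sigma_j\{Z(v)+B\}-\sigma_{j+r}\{Z(v)\}\big]\le\|\hat A\|_F\,\Omega_B\{Z(v)\}.
\end{aligned}
$$
By (S.7), there is a nonrandom sequence $\eta_n'\to0$ such that all fits have $|v-e|\le\eta_n'$ with probability tending to one. Apply Lemmas 2 and 4 to both choices of $B$. They give
$$
\Omega_B\{Z(v)\}\le\{C\alpha^{1/6}+o_p(1)\}r+O_p(\eta_n'n^{1/2}).
$$
Thus $|d(\hat A)-\delta(\hat\tau)|\le C\alpha^{1/6}+o_p(1)$ when $\hat\tau>\tau_1$. Combining this with Step 2 and letting $\alpha\to0$ proves Theorem 2. ∎

*Proof of Corollary 1.* Part (i) follows from $\hat\tau=0$ and (3.1).

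For (ii), comparing the objective with its value at $(0,0)$ gives $\lambda\|\hat A\|_*\le\mathcal L_h(0)$. By (S.6),
$$
\|\mathcal T_{\hat\tau}\{G(v)\}\|_*=2\kappa\hat\tau(\lambda_0/\lambda)\|\hat A\|_*\le2\hat\tau\eta_n\kappa p .
$$
If $\hat\tau\le\tau_1<\tau_+$, then (S.5) bounds the left side below by $c\kappa p$, a contradiction for large $n$. Hence $\hat\tau\ge\tau_+-o_p(1)$, and Theorem 2 applies. By (2.4), the error is within $|d(\hat A)|$ of $1/2$ for every intercept.

For (iii), put $c_i=\langle X_i-\bar X,\hat A\rangle$ and $D=\sup_{u\perp y,|u|=1}\|G(u)\|_F$. By (S.5), $D=O_p(p)$. Taking the inner product of (2.2) with $\hat A$ gives $\|\hat A\|_F\le D/(2\lambda_0n^{1/2})$. Therefore
$$
n^{-1}\sum_ic_i^2\le D^2\|\hat A\|_F^2/n=O_p\{(pq)^2/(n\lambda_0)^2\}=o_p(1).
$$
We have $m_i=Y_i(\hat a+\langle\bar X,\hat A\rangle)+Y_ic_i$, and the first term is nonpositive in one of the classes. In that class, all but $o_p(n)$ margins are at most $1/2$. The corresponding weights tend to one uniformly, since $h\to0$.

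The two classes have equal total weight, so $\sum_iw_i=n\{1-o_p(1)\}$. As $w_i\le1$, it follows that $|w|/n^{1/2}\to1$ and $\hat\tau\to\tau$. The second identity in (S.6) holds whenever $w\ne0$, and with (S.5) it shows that $\hat A\ne0$ with probability tending to one. Theorem 2 and (2.5) finish the proof. ∎

### D. Proofs of Theorem 3 and Corollary 2

The two identities follow from (3.1). If $s\le0.7$, then $\delta(0)^2\ge0.51\delta_*^2$, which suffices.

Now let $s\ge0.7$. Put $\ell=4s/(1-s)^2$, so that $9/\ell<0.29$, and substitute $x=1-2z/\ell$. Then $g_s$ is proportional to $1/(1+z)$. The semicircle measure is proportional to $z^{1/2}\omega(z)\,dz$ on $[0,\ell]$, where $\omega(z)=(1-z/\ell)^{1/2}$. In these coordinates, (3.1) reads
$$
\int_0^\ell\frac{z^{1/2}\omega(z)}{(1+z)^2}\,dz=\frac{\pi s^{3/2}}{1+s}\le\frac{\pi s}2 .
$$
Also, $(2\gamma+2x)^{1/2}=\tau_+\omega_1(z)$, where $\omega_1(z)=[1-2z/\{\ell(1+\gamma)\}]^{1/2}$ lies between $\omega(z)$ and $1$. Choose $\tau=\tau_+\omega_1(9)$. Then $f_\tau$ is proportional to $(9-z)_+\chi(z)$, where
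$$
\chi(z)=\frac{1+\omega_1(9)}{\omega_1(z)\{\omega_1(z)+\omega_1(9)\}},\qquad1\le\chi\le\omega^{-2}\quad\text{on }[0,9].
$$
For $0\le u\le0.29$, concavity and convexity give $(1-u)^{1/2}\ge1-0.55u$ and $(1-u)^{-3/2}\le1+2.4u$. Hence, on $[0,9]$,
$$
\chi\omega\ge1-0.55z/\ell,\qquad\chi^2\omega\le1+2.4z/\ell .
$$
Direct integration gives
$$
I_1=\int_0^9\frac{(9-z)z^{1/2}}{1+z}\,dz=42-20\arctan3>17.01,\qquad
I_2=\int_0^9(9-z)^2z^{1/2}dz=\frac{16\cdot3^7}{105}<333.3 .
$$
With an extra factor $z$ in the integrand, these integrals become $64.8-I_1<3I_1$ and $3I_2$. It follows that
$$
\frac{\delta(\tau)^2}{\delta_*^2}\ge\frac{2I_1^2}{\pi I_2}\cdot\frac{(1-1.65/\ell)^2}{s(1+7.2/\ell)}>0.55\,\frac{1-3.3/\ell}{s(1+7.2/\ell)}.
$$
The last fraction is at least one exactly when $4s\ge(3.3+7.2s)(1-s)$. This holds for $s\ge0.7$, which proves Theorem 3.

For Corollary 2, take $\nu$ to be a point mass at $s$, and $\rho=(1-s^2)^{1/4}$. As $s\uparrow1$, we have $\delta(0)\to0$ and $\max_\tau\delta(\tau)\to\infty$. Fix $s$ close enough to one, and apply Corollary 1 and (2.4). ∎

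### E. Proofs for Section 4

*Proof of Theorem 4.* Let $A=\hat A/\|\hat A\|_F$ and $A_\tau=\mathcal T_\tau(G)/\|\mathcal T_\tau(G)\|_F$. By (S.5) and (S.7), $\|G(v)-G\|_F=o_p(p)$. Since $\|\mathcal T_\tau(G)\|_F\ge cp$ for $\tau\le\tau_1$ with probability tending to one, (S.6) gives $\|A-A_{\hat\tau}\|_F=o_p(1)$. Moreover, $\langle G,A_\tau\rangle\ge\|\mathcal T_\tau(G)\|_F$, so $\langle G,A\rangle\ge cp$.

The matrices $Z(u)$ with $u\perp e$ are jointly independent of $G$. For fixed $\tau$, the supremum of $\langle Z(u),A_\tau\rangle$ over such unit vectors is therefore $O_p(n^{1/2})$. We also have $\sup_{|u|=1}\|Z(u)\|_F=O_p(p)$, and $\tau\mapsto A_\tau$ is $O_p(1)$-Lipschitz on $[0,\tau_1]$. A finite grid in $\tau$ gives
$$
\sup_{u\perp e,\ |u|=1}\langle Z(u),A\rangle=o_p(p).
$$
Let $b$ be the offset (2.4) of $(\hat a,\hat A)$. Then $m_i/\|\hat A\|_F=Y_ib+d(A)+\langle Z_i,A\rangle$. Since $d(A)=O_p(1)$, we conclude that
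$$
\big|m/\|\hat A\|_F-by-\langle G,A\rangle e\big|=o_p(p).\tag{S.8}
$$

Both classes have size of order $n$. Hence there are indices $i$ and $j$, with $Y_i=1$ and $Y_j=-1$, at which the coordinate errors in (S.7) and (S.8) are $o_p(n^{-1/2})$ and $o_p(pn^{-1/2})$, respectively. As $\pi_+>1/2$, we have $e_j-e_i\ge cn^{-1/2}$. Thus $w_i<w_j$, and so $m_i\ge m_j$. By (S.8),
$$
2b\ge\langle G,A\rangle(e_j-e_i)-o_p(pn^{-1/2})\ge cpn^{-1/2}.
$$
The misclassification probability in the smaller class is $\Phi\{b-d(A)\}$, which tends to one. ∎

*The balanced case.* Let $n_+=n_-$, let $K$ be Gaussian, and let $h>0$. Then $\psi=-\mathcal L_h'$ has a negative derivative and a bounded second derivative. Put $t=\hat a-\tilde a$ and $c_i=\langle X_i-\bar X,\hat A\rangle$. The first equation in (2.2) is
$$
\sum_iY_i\psi\{Y_i(t+c_i)\}=0 .
$$
Monotonicity gives $|t|\le\max_i|c_i|$. Since $\sum_iY_i=\sum_ic_i=0$, a Taylor expansion at zero then gives $|t|\le C_h\max_ic_i^2$, where $C_h$ depends only on $h$. Using $\lambda_0\|\hat A\|_F^2\le\mathcal L_h(0)$, we get
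$$
|t|/\|\hat A\|_F\le C_h\{\mathcal L_h(0)/\lambda_0\}^{1/2}\max_i\|X_i-\bar X\|_F^2 .
$$
The right side is $o_p(1)$ when $\lambda_0$ grows fast enough. ∎

## References

Abbe, E. and E. Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability 30*, 1066–1090.

Adler, R. J. and J. E. Taylor (2007). *Random Fields and Geometry*. Springer.

Baik, J., G. Ben Arous, and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability 33*, 1643–1697.

Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis 111*, 120–135.

Bloemendal, A., L. Erdős, A. Knowles, H.-T. Yau, and J. Yin (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability 19*(33), 1–53.

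Bun, J., R. Allez, J.-P. Bouchaud, and M. Potters (2016). Rotational invariant estimator for general noisy matrices. *IEEE Transactions on Information Theory 62*, 7475–7490.

Chen, B. and C. Chen (in press). Convoluted support matrix machine in high dimensions. *Statistica Sinica*. doi:10.5705/ss.202024.0194.

Donoho, D. and J. Jin (2008). Higher criticism thresholding: Optimal feature selection when useful features are rare and weak. *Proceedings of the National Academy of Sciences 105*, 14790–14795.

Fernandes, M., E. Guerre, and E. Horta (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics 39*, 338–357.

Gavish, M. and D. L. Donoho (2017). Optimal shrinkage of singular values. *IEEE Transactions on Information Theory 63*, 2137–2152.

Hall, P., J. S. Marron, and A. Neeman (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B 67*, 427–444.

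Hu, W., W. Shen, H. Zhou, and D. Kong (2020). Matrix linear discriminant analysis. *Technometrics 62*, 196–205.

Ingster, Y. I., C. Pouet, and A. B. Tsybakov (2009). Classification of sparse high-dimensional vectors. *Philosophical Transactions of the Royal Society A 367*, 4427–4448.

Luo, L., Y. Xie, Z. Zhang, and W.-J. Li (2015). Support matrix machines. In *Proceedings of the 32nd International Conference on Machine Learning*, pp. 938–947.

Muthukumar, V., A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai (2021). Classification vs regression in overparameterized regimes: Does the loss function matter? *Journal of Machine Learning Research 22*(222), 1–69.

Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

Nakayama, Y., K. Yata, and M. Aoshima (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. *Journal of Statistical Planning and Inference 191*, 88–100.

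Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics 41*, 1204–1231.

Onatski, A., M. J. Moreira, and M. Hallin (2014). Signal detection in high dimension: The multispiked case. *Annals of Statistics 42*, 225–254.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer.

Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning 2*, 1–24.

Pourkamali, F., J. Barbier, and N. Macris (2024). Matrix inference in growing rank regimes. *IEEE Transactions on Information Theory 70*.

Sohn, Y. and A. S. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. In *Proceedings of the 57th ACM Symposium on Theory of Computing*.

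Troiani, E., V. Erba, F. Krzakala, A. Maillard, and L. Zdeborová (2022). Optimal denoising of rotationally invariant rectangular matrices. In *Mathematical and Scientific Machine Learning*, PMLR 190.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, B., L. Zhou, Y. Gu, and H. Zou (2022). Density-convoluted support vector machines for high-dimensional classification. *IEEE Transactions on Information Theory 69*, 2523–2536.

Xu, W., J. Liu, and H. Lian (2024). Distributed estimation of support vector machines for matrix data. *IEEE Transactions on Neural Networks and Learning Systems 35*, 6643–6653.
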